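# Minimax estimation of a bounded parameter from pairwise independent counts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimating $\theta\in[0,m]$ under squared error loss from $n$ counts with common distribution $f_\theta$, degenerate at $\theta=0$, when the counts are only known to be pairwise independent. For families whose zero probability has three derivatives of alternating sign, and whose support is the same for all $\theta>0$, we give necessary and sufficient conditions for an explicit estimator to attain the lower bound furnished by boundary supported priors, and thus to be minimax. For large $n$, the bounds $m$ for which such a prior is least favourable do not form an interval: they form at least of order $n^{2/3}$ components and reach the order $n^{-1/3}$. For the mean of a power series family which charges $0,1,2$ and whose variance function has a positive derivative, we obtain the minimax risk to second order whenever $m$ stays bounded and $nm\to\infty$. For Poisson counts and fixed $m$, it equals $m/n-(5/2+o(1))\,m^{4/5}n^{-7/5}$.

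*MSC:* primary 62C20; 62F10; 62F30; 60E15

*Keywords:* Minimax estimation; Restricted parameter space; Pairwise independence; Discrete distributions; Second order minimaxity

## 1. Introduction

A known bound on a parameter can lower the minimax risk, and much work has gone into finding by how much and with which estimators (see Marchand and Strawderman, 2004). For small parameter spaces, a boundary supported prior is typically least favourable (DasGupta, 1985). For large spaces or large samples, asymptotic results are available, for instance in normal (Bickel, 1981), Poisson (Johnstone and MacGibbon, 1992) and Binomial (Braess and Dette, 2004) models.

Our starting point is Marchand and Parsian (2006), who extended Binomial findings of Marchand and MacGibbon (2000) and were extended in turn by Jafari Jozani and Marchand (2007). They treat identically distributed, possibly dependent, counts which vanish when $\theta=0$. For $\theta\in[0,m]$ with $m$ below a threshold, about $0.913/n$ for independent Poisson counts, their minimax estimator involves the joint law only through the probability that all the counts are zero. That probability must however be specified. We ask what happens when it is not, and the counts are only known to be pairwise independent. This assumption determines the variance of every average, but it does not yield a central limit theorem (e.g., Avanzi et al., 2020), and it leaves the risk of a nonlinear estimator undetermined.

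The largest possible probability of an all-zero sample is known. It follows from Dawson and Sankoff (1967) and Kwerel (1975), and related extremal problems for binary variables are studied by Peled et al. (2011), Benjamini et al. (2012) and Ramachandra and Natarajan (2023). We know of no treatment of the estimation problem, whose answer differs from that of the specified model in three ways.

(i) For essentially the marginal families of Marchand and Parsian, an exact finite sample solution is available at bounds as large as order $n^{-1/3}$, rather than $n^{-1}$ (Theorem 1 and Corollary 1).

(ii) For the same families, no threshold describes when a boundary supported prior is least favourable. As $m$ grows, the property is lost and regained at least of order $n^{2/3}$ times (Corollary 1).

(iii) For the mean of a power series family which charges $0,1,2$ and whose variance function has a positive derivative, we find the second order term of the minimax risk, with its constant, for bounded $m$ with $nm\to\infty$ (Theorem 2). A fixed bound brings a relative gain of exact order $n^{-2/5}$ over the sample mean. Under four-wise or full independence the gain is at least of order $n^{-1/3}$ (Remark 3).

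The lower bound in (iii) rests on a construction of pairwise independent laws which contain an independent sample from another distribution with nearly the largest possible probability (Lemma 3).

## 2. Preliminaries

Let $f_\theta$, $0\le\theta\le b$, be probability functions on $\{0,1,\dots\}$ with $f_0(0)=1$. Let $0<m\le b$ and $n\ge2$. Denote by $\mathcal P_\theta$ the set of laws of $X=(X_1,\dots,X_n)$ under which the $X_i$'s are pairwise independent with common distribution $f_\theta$. The joint law is a nuisance parameter, so we set
$$R(\theta,\delta)=\sup_{P\in\mathcal P_\theta}E_P(\delta(X)-\theta)^2,\qquad V_n(m)=\inf_\delta\sup_{0\le\theta\le m}R(\theta,\delta).$$
The infimum is attained by an estimator with values in $[0,m]$, since such estimators form a compact set under pointwise convergence, on which the maximal risk is lower semicontinuous. We write $q(\theta)=1-f_\theta(0)$, and $S$ for the number of nonzero $X_i$'s.

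### 2.1. Distributional assumptions

**Definition 1.** The family belongs to $\mathcal C$ if the $f_\theta$ with $\theta>0$ have a common support, and $q$ is three times continuously differentiable on $[0,b]$ with $q<1$, $q'>0$, $q''\le0$ and $q'''\ge0$.

The sign conditions are those of Marchand and Parsian (2006) for a single observation, with two of the inequalities made weak.

**Definition 2.** The family belongs to $\mathcal E$ if:

(i) $f_\theta(x)=a_x\gamma^x/A(\gamma)$, where $A(\gamma)=\sum_xa_x\gamma^x$ and $a_0,a_1,a_2>0$;

(ii) $\gamma=\gamma(\theta)$ is such that $\theta$ is the mean, and $\gamma(b)$ is less than the radius of convergence of $A$;

(iii) the variance $v(\theta)$ satisfies $v'>0$ on $[0,b]$.

We then set $c(\theta)=1+v''(\theta)/2$ and $c_0=c(0)$.

**Example 1.** The following belong to both classes: Poisson ($v=\theta$, $c=1$); Negative Binomial with known shape $\alpha$ ($v=\theta+\theta^2/\alpha$, $c=1+1/\alpha$); and Binomial with $r\ge2$ trials and $b<r/2$ ($c=1-1/r$). The class $\mathcal C$ also contains the Bernoulli family ($q=\theta$, $b<1$), as well as the Generalized Poisson ($q=1-e^{-\theta}$) and Waring ($q=\theta/(1+\theta)$) families with the second parameter known.

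We record some standard facts about $\mathcal E$. The functions $\gamma,v,q$ are smooth and increasing on $[0,b]$, and each is of exact order $\theta$. The third and fourth cumulants are $vv'$ and $v(vv')'$. Hence, with
$$N_\theta(x)=(x-\theta)^2-v'(\theta)(x-\theta)-v(\theta),$$
the functions $1$, $x-\theta$ and $N_\theta$ are orthogonal under $f_\theta$, and
$$E_\theta N_\theta^2=2c(\theta)v(\theta)^2,\qquad \frac{\partial_\theta f_\theta}{f_\theta}=\frac{x-\theta}{v(\theta)},\qquad\frac{\partial^2_\theta f_\theta}{f_\theta}=\frac{N_\theta}{v(\theta)^2}.\tag{1}$$
Expanding $E_\theta X_1(X_1-1)$ and $E_\theta(X_1-1)_+$ at $\theta=0$ gives $c_0=2a_0a_2/a_1^2$ and
$$v(\theta)=\theta+(c_0-1)\theta^2+O(\theta^3),\qquad q(\theta)=\theta-c_0\theta^2/2+O(\theta^3).\tag{2}$$
Since the support has at least three points, $c>0$ throughout $[0,b]$.

### 2.2. Minimaxity

Here the family is in $\mathcal C$ or in $\mathcal E$. Let $k=\lfloor(n-1)q(m)\rfloor+1\le n-1$, and define $\theta_1\in[0,m]$ by $(n-1)q(\theta_1)=k-1$. For $P\in\mathcal P_\theta$ and $q=q(\theta)$, we have $E_PS=nq$ and $E_PS(S-1)=n(n-1)q^2$. Therefore
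$$G(\theta)=E_P\frac{(k-S)(k+1-S)}{k(k+1)}=1-\frac{2nq}{k+1}+\frac{n(n-1)q^2}{k(k+1)}\tag{3}$$
does not depend on $P$. Note that $G(\theta_1)=(n-k)/(k(n-1))$. We set
$$g=\sqrt{G(m)},\qquad y=\frac{mg}{1+g}.$$
The next lemma is the Dawson–Sankoff bound together with its extremal law.

**Lemma 1.** *We have $P(S=0)\le G(\theta)$ for all $P\in\mathcal P_\theta$. For $\theta\in[\theta_1,m]$, there is $P^*_\theta\in\mathcal P_\theta$ under which $S$ takes the values $0,k,k+1$ with probabilities*
$$G(\theta),\qquad \frac{nq\,(k-(n-1)q)}{k},\qquad\frac{nq\,((n-1)q-k+1)}{k+1}.$$
*In particular, $S\in\{0,k\}$ under $P^*_{\theta_1}$.*

**Proof.** The polynomial in (3) is nonnegative on the integers and equals 1 at 0. This gives the bound and, applied to independent counts, shows that $G>0$. The three listed numbers are thus nonnegative. They sum to 1 and give the required first two moments of $S$. Given $S$, choose the nonzero positions uniformly at random and fill them independently from $f_\theta$ conditioned to be nonzero. The resulting law is in $\mathcal P_\theta$. □

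**Lemma 2.** *We have $V_n(m)\ge y^2$. An estimator $\delta$ with maximal risk $y^2$ satisfies $\delta(0)=y$, and $\delta(x)=m$ whenever $x\neq0$ and $P_m^*(x)>0$.*

**Proof.** We have $R(0,\delta)=\delta(0)^2$ and
$$R(m,\delta)\ge g^2(m-\delta(0))^2+E_{P_m^*}[(\delta-m)^2;S>0].$$
Now $\max\{d^2,g^2(m-d)^2\}\ge y^2$, with equality only for $d=y$. □

This is the equalizer calculation of Marchand and Parsian (2006, Lemma 3). The value $y^2$ is the Bayes risk of the prior with mass $g/(1+g)$ at $\theta=0$ and the rest at $(m,P^*_m)$. No prior carried by $\theta\in\{0,m\}$ has a larger Bayes risk, because the estimator equal to $y$ on $\{S=0\}$ and to $m$ elsewhere has risk at most $y^2$ at both endpoints. We accordingly say that a boundary supported prior is least favourable when $m$ belongs to
$$B_n=\{m\in(0,b]:V_n(m)=y^2\}.$$

## 3. Main results

### 3.1. Exact minimaxity

Consider the estimator
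$$\delta^*(X)=y+(m-y)\min\{S/k,1\}$$
and the two conditions
$$nq'(0)\,m\le\frac{2k^2g(1+g)}{1+2kg},\tag{4}$$
$$G(\theta_1)(\theta_1-y)^2+(1-G(\theta_1))(m-\theta_1)^2\le y^2.\tag{5}$$
For $k=1$, $\delta^*$ takes two values, (5) is automatic, and (4) has the form of inequality (12) of Marchand and Parsian (2006). Condition (5) has no counterpart in their setting.

**Theorem 1.** *For a family in $\mathcal C$:*

(a) *the maximal risk of $\delta^*$ equals $y^2$ if and only if (4) and (5) hold, and in that case $\delta^*$ is minimax and $V_n(m)=y^2$;*

(b) *if (5) fails, then $V_n(m)>y^2$.*

**Proof.** Under independence, the risk of $\delta^*$ equals $y^2$ at $\theta=0$, with derivative
$$nq'(0)\{(y+(m-y)/k)^2-y^2\}-2y.$$
This is nonpositive exactly when (4) holds, so (4) is necessary in (a). Next, $P_m^*$ charges every point with $S=k$ whose coordinates are in the common support. By Lemma 2, any estimator with maximal risk $y^2$ therefore has the left side of (5) as its risk under $P^*_{\theta_1}$. This proves (b) and the necessity of (5).

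Now assume (4) and (5). By rescaling $\theta$, we may take $m=1$. Put $z=1-y=1/(1+g)$, $W=S/k$, and
$$\rho(\theta)=\frac{nq(\theta)}{k\theta}=\frac nk\int_0^1q'(t\theta)\,dt,\qquad\rho_1=\rho(\theta_1).$$
The function $\rho$ is positive, nonincreasing and convex. We have $EW=\theta\rho$ and $\operatorname{Var}W=\theta\rho/k-\theta^2\rho^2/n$, and (4) reads
$$z\rho(0)\le\frac{2kg}{1+2kg}.\tag{6}$$
We show that $R(\theta,\delta^*)\le y^2$ on three ranges which cover $[0,1]$.

(i) *$0\le\theta\le\theta_1$, with $\theta_1>0$.* Truncation at 1 reduces the loss, so
$$R(\theta,\delta^*)\le E(y+zW-\theta)^2=y^2+\theta H(\theta,\rho(\theta)),$$
where
$$H(\theta,t)=\theta\Phi(t)-2y(1-zt)+z^2t/k,\qquad\Phi(t)=(1-zt)^2-z^2t^2/n.$$
By (6), $H(0,t)\le0$ for $t\le\rho(0)$. As $W\in\{0,1\}$ under $P^*_{\theta_1}$, (5) says that $H(\theta_1,\rho_1)\le0$.

Let $\ell$ be the chord of $\rho$ over $[0,\theta_1]$, so that $\rho_1\le\rho\le\ell$. Since $H$ is convex in $t$, it suffices to bound $H(\theta,\rho_1)$ and $H(\theta,\ell(\theta))$. Both are nonpositive at $0$ and at $\theta_1$. The first is affine in $\theta$. The second has second derivative $2\Phi'(\ell)\ell'+\theta\Phi''\ell'^2\ge0$, because $\ell'\le0$, $\Phi''>0$, and $\Phi'(t)\le0$ for $0\le zt\le1$. Both are thus nonpositive on $[0,\theta_1]$.

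(ii) *$\theta_1\le\theta\le(1+y)/2$.* By convexity of the loss,
$$(\delta^*-\theta)^2\le(y-\theta)^2+z(1+y-2\theta)\min\{W,1\}.$$
As $EW\le\theta\rho_1$, we obtain $R(\theta,\delta^*)\le y^2+\theta L(\theta)$ with the affine function
$$L(\theta)=\theta-2y+z\rho_1(1+y-2\theta).$$
We have $L(\theta_1)\le0$, by (5) if $\theta_1>0$ and by (6) if $\theta_1=0$. If $g\ge1/2$, then also $L((1+y)/2)=(1-3y)/2\le0$. If $g<1/2$, then $\rho_1\ge\rho(1)\ge P_1^*(S>0)=1-g^2$, so $z\rho_1\ge1-g>1/2$ and $L$ is decreasing. In both cases $L\le0$ on the range.

(iii) *$\theta\ge\max\{\theta_1,(1+y)/2\}$.* Put $u=1-\theta\le z/2$ and $T=(1-W)_+\le1$. Then
$$(\delta^*-\theta)^2=(u-zT)^2\le u^2+z(z-2u)T^2.$$
Since $T^2$ is at most the polynomial in (3),
$$R(\theta,\delta^*)\le u^2+z(z-2u)G(\theta).$$
The right side equals $y^2$ at $\theta=1$, so we may assume $\theta_1<1$. On $[0,1]$, $G$ is a decreasing convex function of the concave function $q$, and is therefore convex. Hence $G(\theta)\le g^2+\kappa u$ with $\kappa=(G(\theta_1)-g^2)/(1-\theta_1)$, and
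$$R(\theta,\delta^*)-y^2\le u\{(1-2z\kappa)u+z^2\kappa-2zg^2\}.$$
By (5), the expression in braces is nonpositive at $u=1-\theta_1$. It remains to check that $z\kappa\le1/2$. Convexity and (6) give
$$z\kappa\le-zG'(\theta_1)=\frac{2znq'(\theta_1)}{k(k+1)}\le\frac2{k+1}\cdot\frac{2kg}{1+2kg}.$$
This settles $k\ge3$. It also settles $k=2$, where $g^2\le G(\theta_1)\le1/2$ and so $4g<3$. For $k=1$ we have $z\kappa=1-g$, and the displayed inequality forces $g\ge1/2$. □

For $j\ge1$, let $m_j$ be the solution in $(0,b]$ of $(n-1)q(m_j)=j$, when it exists.

**Corollary 1.** *For a family in $\mathcal C$:*

(a) *at $m=m_j$, with $q=q(m)$, we have $g^2=(1-q)/(1+(n-1)q)$, and $\delta^*$ is minimax with maximal risk $y^2$ whenever*
$$(1-g)\Big(\frac{mq'(0)}{q}-1\Big)\le g\,\frac{g+1-2q}{g+2-2q};\tag{7}$$

(b) *if $t>0$ and $t\,q''(0)^2<q'(0)$, then for all large $n$ every $m_j\le(t/n)^{1/3}$ belongs to $B_n$;*

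(c) *for $j\ge2$, some interval $(m_j-\varepsilon,m_j)$ with $\varepsilon>0$ is disjoint from $B_n$.*

*In particular, the number of connected components of $B_n$ is at least of order $n^{2/3}$.*

**Proof.** (a) Here $k=j+1$ and $\theta_1=m$, so (5) is an equality. Moreover $nq/k=1-g^2$ and $kg^2=1-q$, which turn (4) into (7).

(b) Put $\bar m=(t/n)^{1/3}$. Uniformly for $m_j\le\bar m$, the left side of (7) is at most $\{|q''(0)|/(2q'(0))+o(1)\}\bar m$. The right side is at least $(1/2-o(1))(nq'(0)\bar m)^{-1/2}$. The condition on $t$ makes the second quantity the larger for large $n$.

(c) Just below $m_j$ we have $k=j$. By continuity, it suffices to show that (5), written with $k=j$, fails at $m=m_j$. Rescale so that $m_j=1$, and put $z=1-y$, $G_1=G(\theta_1)$ and $u=1-\theta_1$. The left side of (5) minus the right side is
$$F(u)=u^2-2zG_1u+z^2(G_1-g^2).$$
Concavity of $q$ gives $u\ge1/k$. Since $1/k\ge zG_1$, we get $F(u)\ge F(1/k)$. From (3), $g^2=(n-k-1)/((k+1)(n-1))$, whence $G_1-g^2=(1-g^2)/k^2$. As $z^2(1-g^2)=2z-1$,
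$$F(1/k)=\frac{2z(1-kG_1)}{k^2}=\frac{2z(k-1)}{k^2(n-1)}>0.$$

Finally, there are of order $n^{2/3}$ points $m_j$ in (b), and by (c) they lie in distinct components. □

**Example 2** (*Poisson*). Take $n=1001$ and $m=m_{90}=-\log0.91\approx0.0943$. Then $g=1/10$, and the two sides of (7) are about $0.043$ and $0.048$. Hence $\delta^*=(m/11)(1+10\min\{S/91,1\})$ is minimax and $V_n(m)=m^2/121$. This bound is over a hundred times the threshold $0.913/n$ of the independent model.

**Example 3** (*Bernoulli*). Here (7) reduces to $2m-1\le g$. Thus $\delta^*$ is minimax at every $m=j/(n-1)$ not exceeding $(2+\sqrt n)/(2+2\sqrt n)$, a value larger than $1/2$.

**Remark 1.** Theorem 1 shows that (4) is necessary for $\delta^*$ to attain $y^2$, but not for other estimators to do so. It is therefore not a complete description of $B_n$. For families in $\mathcal C\cap\mathcal E$, Corollary 2 below shows that the range in Corollary 1(b) is asymptotically sharp.

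### 3.2. Second order minimaxity

Under $P_m^*$, the sample occasionally looks exactly like a sample from $f_0$. For larger bounds, we need laws in $\mathcal P_m$ under which it occasionally looks like a sample from $f_a$, with $a$ close to $m$.

**Lemma 3.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, let $p$ and $f$ be probability functions with $p\le2f$, and set $\chi^2=\sum(p-f)^2/f$. Then there is a law $P$ of $n$ pairwise independent variables with common distribution $f$ such that*
$$P\ge\varepsilon\,p^{\otimes n},\qquad\varepsilon=(n\chi^2+1000\log n)^{-1}.$$

**Proof.** We work on the support of $f$ and may assume $p\ne f$. All implied constants in this proof are absolute. Note that $\chi^2\le1$ and $\varepsilon\le1/3$. Put
$$\nu=\frac{f-\varepsilon p}{1-\varepsilon},\qquad\phi=\frac{p-f}\nu,\qquad\sigma^2=E_\nu\phi^2.$$
Since $\nu\ge f(1-2\varepsilon)/(1-\varepsilon)$, we have $E_\nu\phi=0$, $|\phi|\le2$, $\sigma^2\le2$ and $n\sigma^2\le n\chi^2+3$. Also
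$$\varepsilon\,p\otimes p+(1-\varepsilon)\,\nu\otimes\nu=f\otimes f+\frac{\varepsilon}{1-\varepsilon}(p-f)\otimes(p-f).$$
So we may take $P=\varepsilon p^{\otimes n}+(1-\varepsilon)Q$, provided that all the bivariate marginals of the law $Q$ equal
$$\nu(x)\nu(x')\Big\{1-\frac{\varepsilon}{(1-\varepsilon)^2}\phi(x)\phi(x')\Big\}.\tag{8}$$

Define the real number $M$ by $\sigma^2(M-1)=(1-1/n)(1-\varepsilon)^2/\varepsilon$. Then
$$\Lambda:=\sigma^2(M-n)=\Big(1-\frac1n\Big)\Big\{\frac{(1-\varepsilon)^2}{\varepsilon}-n\sigma^2\Big\}\ge\frac{1000\log n-5}{2}.$$
Put $\beta_j=1/(\sigma^2(M-j))\le1/\Lambda$ for $j\le n$, and generate a law $Q_1$ as follows. Start from $Z_0=0$. Given the past, draw $X_j$ from $\nu(1+Z_{j-1}\phi)$, and set
$$Z_j=Z_{j-1}-I_j\beta_j\{\phi(X_j)-\sigma^2Z_{j-1}\},\qquad I_j=1\{|Z_{j-1}|\le1/4\}.$$
The increments are at most $3/\Lambda\le1/4$ in absolute value. Hence $|Z_j|\le1/2$, and the scheme is well defined. The conditional mean of $\phi(X_j)$ is $\sigma^2Z_{j-1}$, so $(Z_j)$ is a martingale with mean zero. Each $X_j$ therefore has distribution exactly $\nu$.

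The conditional variances of the first $n-1$ increments sum to at most $\sum_{j<n}2\sigma^2\beta_j^2\le2/\Lambda$. Freedman's (1975) inequality states that a martingale started at 0, with increments bounded by $\beta$ and total conditional variance at most $w$, reaches absolute value $t$ with probability at most $2\exp\{-t^2/(2\beta t+2w)\}$. Thus
$$Q_1(I_j=0\text{ for some }j\le n)\le2e^{-\Lambda/88}=O(n^{-5}).$$

Let $u_j=EZ_j^2$. Replacing $I_j$ by 1 and using $EZ_{j-1}=0$, we get
$$u_j=(1-\sigma^4\beta_j^2)u_{j-1}+\sigma^2\beta_j^2+O(n^{-5}).$$
The coefficient of $u_{j-1}$ lies in $[0,1]$, so induction gives
$$u_j=\frac{j}{\sigma^2(M-j)(M-1)}+O(n^{-4}).$$
For $j<l$, the martingale property gives
$$Q_1(X_j=x,X_l=x')=\nu(x)\nu(x')\{1+\phi(x')E(Z_j\mid X_j=x)\},$$
and
$$\begin{aligned}E(Z_j\mid X_j=x)&=E\big[\{Z_{j-1}-I_j\beta_j(\phi(x)-\sigma^2Z_{j-1})\}\{1+Z_{j-1}\phi(x)\}\big]\\&=\phi(x)\{(1+\sigma^2\beta_j)u_{j-1}-\beta_j\}+O(n^{-5})\\&=-\frac{\phi(x)}{\sigma^2(M-1)}+O(n^{-4}).\end{aligned}$$
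The $(j,l)$ marginal of $Q_1$ thus has density $1-\phi\otimes\phi/(\sigma^2(M-1))+e_{jl}$ with respect to $\nu\otimes\nu$, where $\sup|e_{jl}|=O(n^{-4})$. As the univariate marginals are exact, $e_{jl}$ has $\nu$-mean zero in each argument. For $n\ge n_0$,
$$Q_2(x)=\nu^{\otimes n}(x)\Big\{1-(n-1)\sum_{j<l}e_{jl}(x_j,x_l)\Big\}$$
is then a probability law, and its $(j,l)$ marginal has density $1-(n-1)e_{jl}$. The mixture $Q=(1-1/n)Q_1+Q_2/n$ satisfies (8). □

**Remark 2.** No pairwise independent law with marginals $f$ allows $\varepsilon>1/(n\chi^2+1)$. Indeed, $U=1+\sum_i(p/f-1)(X_i)$ has second moment $1+n\chi^2$ under $P$ and mean $1+n\chi^2$ under $p^{\otimes n}$. The law $Q_1$ imitates sampling without replacement, and is related to the conditional linear family of Qaqish (2003) for binary variables. Repairing approximate marginals by mixing is in the spirit of Alon et al. (2003).

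From now on the family is in $\mathcal E$, and $m=m(n)\in(0,b]$ satisfies $nm\to\infty$. Without an argument, $v,v',c$ are evaluated at $m$. Implied constants depend only on the family and on $b$. Define
$$\Psi(u)=2\sqrt{\frac{v'}{nu}}+\frac{c\,u^2}{2v},\qquad\eta=\min_{0<u\le m}\Psi(u).$$
The minimum is attained at $h=\min\{m,h_*\}$, where $h_*=(v^2v'/(c^2n))^{1/5}$. With
$$s=\sqrt{\frac{v'}{nh}},\qquad\tau=\frac{ch^2}{2v},$$
we have
$$\eta=2s+\tau,\qquad2\tau\le s,\qquad\text{and }2\tau=s\text{ if }h<m.\tag{9}$$
Moreover $h=O(n^{-1/5})$ and $nh\to\infty$, so $s$ and $\tau$ tend to 0.

**Lemma 4.** $V_n(m)\le(v/n)\{1-(1+o(1))\eta\}$.

**Proof.** Fix $\lambda\in(0,1)$. Put $\alpha=1-\lambda(s+\tau)$, $\beta=\lambda\tau/h$, and
$$W=\frac1n\sum_{i=1}^nw(X_i),\qquad w(x)=\alpha(m-x)+\frac\beta cN_m(x).$$
The mean and variance of $W$ are the same for all $P\in\mathcal P_\theta$. Write $u=m-\theta$ and $\mu(u)=E_\theta W$. Since $E_\theta N_m=v(\theta)+u^2+v'u-v$,
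$$\mu(0)=0,\qquad\mu'(0)=\alpha,\qquad\mu''(u)=2\beta c(\theta)/c>0.$$
By convexity, $\mu'(u)\ge1$ wherever $\mu(u)>u$. So $\tilde\mu(u)=\max\{u,\mu(u)\}$ has slope at least 1 on $[0,m]$. Its inverse $\psi$, extended by constants to the whole line, is 1-Lipschitz. The estimator
$$\delta(X)=m-\psi(W)$$
satisfies $|\delta-\theta|\le|W-\tilde\mu(u)|$, and hence
$$R(\theta,\delta)\le\operatorname{Var}_\theta W+(u-\mu(u))_+^2.\tag{10}$$

We first bound the variance. By (1), $w=\mu(u)-\mu'(u)(x-\theta)+(\beta/c)N_\theta$, so
$$n\operatorname{Var}_\theta W=\mu'(u)^2v(\theta)+\lambda^2\tau\,v(\theta)\frac{c(\theta)v(\theta)}{c\,v}.$$
Here $\mu'(u)=\alpha+O(\beta u)$, $\beta m=O(h)$, $v(\theta)\le v=O(m)$ and $c(\theta)/c=1+O(u)$. The right side is therefore at most $(\alpha^2+\lambda\tau)v(\theta)+o(1)\,u$. Now $\alpha^2+\lambda\tau=1-\lambda\eta+O(s^2)$, and $v-v(\theta)\ge u\min_{[0,b]}v'$. Thus, uniformly in $\theta\in[0,m]$,
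$$n\operatorname{Var}_\theta W\le v\{1-\lambda\eta+O(s^2)\}-(1-o(1))(v-v(\theta)).\tag{11}$$

We turn to the second term of (10). For $r=u/h\le4$,
$$u-\mu(u)=\lambda h\{sr+\tau r(1-r)+O(h)\tau r^2\}.$$
If $h=m$ then $r\le1$, and if $h<m$ then $\tau=s/2$. In either case, (9) gives
$$sr+\tau r(1-r)\le s(3r-r^2)/2\le s\sqrt r.$$
If $4h\le m$, then for large $n$ the concave function $u-\mu(u)$ is negative at $4h$, and so beyond. Since $nh^2s^2r=v'u$, and $v'u=(1+O(h))(v-v(\theta))$ for $u\le4h$, we conclude that, uniformly in $\theta$,
$$n(u-\mu(u))_+^2\le(\lambda^2+o(1))(v-v(\theta)).$$
For large $n$, this is absorbed by the last term of (11). Hence $nV_n(m)\le v\{1-\lambda\eta+O(s^2)\}$, and $\lambda<1$ was arbitrary. □

The next proof combines Lemma 3 with the information inequality, the latter used in the manner of Hodges and Lehmann (1951).

**Lemma 5.** (a) *If $m\to0$, then $y^2=(v/n)\{1-(1+o(1))\Psi(m)\}$.*

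(b) *Whether or not $m\to0$, $V_n(m)\ge(v/n)\{1-(1+o(1))\eta\}$.*

**Proof.** (a) With $q=q(m)$, (3) gives $k(k+1)g^2=nq(1-q)+(k-nq)(k+1-nq)$. As $|k-nq|\le1$, we have, whenever $nm\to\infty$,
$$g^2=\frac{1-q}{nq}\Big\{1+O\Big(\frac1{nm}\Big)\Big\}.\tag{12}$$
If $m\to0$, then (2) gives $m^2(1-q)/q=v\{1-c_0m/2+O(m^2)\}$, $g\sim(nm)^{-1/2}$ and $\Psi(m)\sim2(nm)^{-1/2}+c_0m/2$. The claim follows from $y^2=m^2g^2/(1+g)^2$.

(b) By passing to subsequences, we may treat $h=m$ and $h<m$ separately. In the first case $m\to0$, and Lemma 2 and part (a) apply. So let $h=h_*<m$.

Let $\delta$ be minimax with values in $[0,m]$, and let $B(\theta)$ be its bias under $f_\theta^{\otimes n}$. The sample mean shows that $V_n(m)\le v/n$, so $|B|\le\sqrt{v/n}$. Put $\omega=n^{-1/20}$. By the mean value theorem, some $a\in(m-h,m-h+\omega h)$ satisfies
$$v|B'(a)|\le\frac{2v^{3/2}}{\sqrt n\,\omega h}=O(n^{-1/20})\,h,$$
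where we used that $h^2$ is of exact order $v^{4/5}n^{-2/5}$. The information inequality at $a$ yields $v\ge nB(a)^2+(1+B'(a))^2v(a)$. Hence $nB(a)^2\le(1+o(1))v'h$. With $d=m-a\sim h$, this is
$$|B(a)|\le(1+o(1))\,s\,d.\tag{13}$$

Next we expand $\chi^2=\|f_a/f_m-1\|^2$, the norm being that of $L^2(f_m)$. By (1) and Taylor's formula,
$$\frac{f_a}{f_m}-1=-\frac{d(x-m)}v+\frac{d^2N_m}{2v^2}+e,\qquad|e|\le\frac{d^3}{6f_m}\sup_{\theta\le m}|\partial_\theta^3f_\theta|.$$
Since $f_a$ has mean $m-d$, the remainder $e$ is orthogonal to $x-m$. Differentiating $a_x\gamma^x/A(\gamma)$ shows that the supremum is $O(a_x(1+x)^3\gamma(m)^{(x-3)_+})$. Therefore
$$\|e\|^2=O(d^6)\sum_xa_x(1+x)^6\gamma(m)^{2(x-3)_+-x}=O(d^6/m^3).$$
This is $O(\tau)$ times $\|d^2N_m/(2v^2)\|^2=cd^4/(2v^2)$, and so
$$\chi^2=\frac{d^2}v\{1+(1+o(1))\tau\}.$$

Finally, $f_a/f_m\le A(\gamma(m))/A(\gamma(a))=1+O(h)$, so Lemma 3 applies with $p=f_a$ and $f=f_m$. By (9), $v/(nd^2)=O(1/(ns))=O(sh)$. Since $h\log n\to0$,
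$$\frac1\varepsilon=\frac{nd^2}v\{1+\tau+o(s)\}.$$
Evaluating the risk of $\delta$ at $m$ under the law of Lemma 3, and using (13), we obtain
$$V_n(m)\ge\varepsilon\,E_{f_a^{\otimes n}}(\delta-m)^2\ge\varepsilon\,(d-B(a))^2\ge\frac vn\{1-2s-\tau-o(s)\}.\qquad\square$$

**Theorem 2.** *For a family in $\mathcal E$ and any sequence of bounds $m\in(0,b]$ with $nm\to\infty$,*
$$V_n(m)=\frac{v(m)}n\left[1-(1+o(1))\min_{0<h\le m}\left\{2\sqrt{\frac{v'(m)}{nh}}+\frac{c(m)h^2}{2v(m)}\right\}\right].$$

**Proof.** Combine Lemmas 4 and 5(b). □

**Corollary 2.** (a) *For a family in $\mathcal E$ and fixed $m\in(0,b]$,*
$$V_n(m)=\frac{v(m)}n\left[1-\Big(\frac52+o(1)\Big)\Big(\frac{c(m)\,v'(m)^2}{v(m)}\Big)^{1/5}n^{-2/5}\right].$$

(b) *For a family in $\mathcal C\cap\mathcal E$, $\ \sup B_n\sim(c_0^2n)^{-1/3}$ as $n\to\infty$.*

**Proof.** (a) For large $n$, we have $h=h_*$ and $\eta=5s/2$.

(b) By (2), $q'(0)=1$ and $q''(0)=-c_0$. The $m_j$'s are $O(1/n)$ apart, so Corollary 1(b) gives $\liminf c_0^2n(\sup B_n)^3\ge1$.

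Conversely, suppose that along a subsequence $m\in B_n$, $m$ converges, and $c_0^2nm^3\ge t>1$. If the limit of $m$ is positive, then $ny^2-m^2(1-q)/q\to0$ by (12), while $nV_n(m)-v\to0$. At the limit point, the Cauchy–Schwarz inequality gives $m^2<q(v+m^2)$, strictly because $a_1,a_2>0$. That is, $m^2(1-q)/q<v$, which contradicts $V_n(m)=y^2$.

If $m\to0$, then $r=m/h_*$ satisfies $r^5\sim c_0^2nm^3$. Thus $\Psi(m)/\eta=(4r^{-1/2}+r^2)/5$ stays above a constant larger than 1. Theorem 2 and Lemma 5(a) then give $V_n(m)>y^2$ for large $n$, again a contradiction. □

**Example 4** (*Poisson and Negative Binomial*). For Poisson counts, with $m$ bounded and $nm\to\infty$,
$$1-\frac{nV_n(m)}m\sim\begin{cases}2(nm)^{-1/2}+m/2,&nm^3\le1,\\[2pt]\tfrac52\,(n^2m)^{-1/5},&nm^3\ge1,\end{cases}$$
and $\sup B_n\sim n^{-1/3}$. For Negative Binomial counts with shape $\alpha$ and fixed $m$, the coefficient of $n^{-2/5}$ in Corollary 2(a) is
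$$\frac52\left\{\frac{(\alpha+1)(\alpha+2m)^2}{\alpha^2m(\alpha+m)}\right\}^{1/5},$$
and $\sup B_n\sim(\alpha/(\alpha+1))^{2/3}n^{-1/3}$.

**Remark 3.** The exponent $2/5$ does not persist under four-wise, and in particular full, independence. For a family in $\mathcal E$ and fixed $m$, put $t=n^{-1/3}$ and $Y=(\bar X-m+t)_+$. For $\lambda>0$, the estimator $\bar X-\lambda tY$ has risk
$$v(\theta)/n-2\lambda t\operatorname{Cov}(\bar X,Y)+\lambda^2t^2EY^2.$$
Here $EY^2\le t^2+v/n$, and the covariance is nonnegative. For $\theta\ge m-t/2$, four-wise independence gives
$$\operatorname{Cov}(\bar X,Y)\ge v(\theta)/n-4t^{-2}E(\bar X-\theta)^4=(v-o(1))/n.$$
Hence $n$ times the maximal risk is at most
$$v-t\,[\min\{v'/2,\,2\lambda v\}-\lambda^2-o(1)].$$
For small $\lambda$, this is a relative gain of order $n^{-1/3}$. By Corollary 2(a), no estimator achieves such a gain under pairwise independence alone.
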